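\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\SUP}{{\bf SUP}}
\newcommand{\ACK}{{\bf ACK}}
\newcommand{\RES}{{\bf RES}}
\newcommand{\MON}{{\bf MON}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bd}{{\bf d}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{The Cost of Verifying Bounded Delay-Robustness in Distributed Control of Timed Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Cai, Gan and Wonham introduced bounded delay-robustness for local controllers of timed discrete-event systems, with a polynomial test for one channel and a sequential procedure for several. We determine how far the polynomial test can be extended, in terms of the number $m$ of states of the channeled system with indefinite delays. First, take any number of unit-capacity channels and a fixed common delay bound $d$. A system that is not robust can fail within $O(m^{\log_2(2d)})$ ticks, and this is tight up to a polylogarithmic factor. Verification is possible with time exponent $\log_2(2d+2)$; for $d\ge2$, the Strong Exponential Time Hypothesis excludes every exponent below $\log_2(2d)$. We obtain corresponding exponents for every fixed capacity. Next, for unit capacity and fixed $b\ge2$, the maximal common delay bound can be approximated to relative error $2^{-b}$ with exponent $b+5$, but under the same hypothesis not with exponent $b$. Finally, let the bounds be part of the input. For unit capacity, verification is $\mathrm{NSPACE}(\log^2 N)$-complete with a common bound and PSPACE-complete with individual bounds in binary. It is also PSPACE-complete for one channel of arbitrary capacity. The lower bounds hold for two agents whose controllers are obtained by supervisor localization.
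\end{abstract}

\section{Introduction}

Supervisor localization \cite{CW10,Loc13} replaces a monolithic supervisor by local controllers which exchange events, and which reproduce its behavior when the exchange is instantaneous. Such a design is \emph{delay-robust} if its behavior is preserved when selected events pass through channels with delay \cite{Untimed}.

For timed discrete-event systems (TDES), Zhang, Cai, Gan and Wonham \cite{Timed} study indefinite delay and also delay of at most $d$ ticks. Let $m$ be the number of states of the channeled system with indefinite delay. They verify robustness to indefinite delay in time $O(m^4)$. For bounded delay they apply the same test after adjoining a tick counter to the channel. Several channels are treated in succession, each adding its counter to the product \cite[Algorithm~5]{Timed}, and no cost is stated for this procedure. The number $m$ already accounts for the product of all agents, controllers and channels. One may therefore hope that a better algorithm would handle delay bounds in time polynomial in $m$.

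In this paper we show that, under standard complexity assumptions, there is no such algorithm, and we locate the best exponent. For capacity $C$ and common delay bound $d$, put
\begin{equation}\label{eq:lambda}
\lambda(C,d):=1+\log_{C+1}\binom{C+d-1}{C}.
\end{equation}
The bounded-delay channels of \cite{Timed} have $C=1$, and $\lambda(1,d)=\log_2(2d)$.

First, fix $C$ and $d$ and allow any number of channels. The earliest failure of a nonrobust system takes $m^{\lambda(C,d)}$ ticks in the worst case, up to a polylogarithmic factor (Theorem~\ref{thm:ticks}). This statement is unconditional. Robustness can be verified with time exponent $\lambda(C,d+1)$. For $d\ge2$, no exponent below $\lambda(C,d)$ is possible under the Strong Exponential Time Hypothesis (SETH). Thus the two exponents differ by one tick of delay (Proposition~\ref{pro:upper} and Theorem~\ref{thm:seth}).

Next, for unit capacity we approximate the maximal common delay bound to relative error $2^{-b}$ with time exponent $b+5$. For $b\ge2$, exponent $b$ is impossible under SETH. In this sense each further bit of precision costs a factor $m$.

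Finally, we let the bounds be part of the input (Theorem~\ref{thm:complete}). For unit-capacity channels, verification is complete for nondeterministic log-squared space if the bound is common, and for PSPACE if each channel has its own bound in binary. It is PSPACE-complete for a single channel whose capacity is part of the input.

All lower bounds come from one family of two-agent systems. As in the case study of \cite{Timed}, some shared events are channeled and the others are instantaneous. Except in the single-channel result, the number of channels grows with $m$, at most logarithmically. The results concern the verification of a given localization; another localization of the same supervisor may be easier to verify.

Tests for delay-robustness are given in \cite{Untimed,Timed,Schouten}; we know of no earlier lower bound for bounded delay-robustness. The closest hardness results concern other models. Intersections of a bounded number of automata give complete problems for nondeterministic space classes \cite{LR92} and conditional time lower bounds \cite{OW20}. Clocks can serve as memory in timed automata \cite{CY92}, where they are tested from above and from below. Deadlines alone suffice for PSPACE-hardness in cyclic routing \cite{HO15} and in pinwheel scheduling \cite{Pinwheel}, and the latter has an approximation scheme \cite{KM26}. Those two problems place no limit on the number of deadlines running at once. Here $w$ simultaneously occupied channels force $m\ge2^w$, and a channel can only bound a delay from above. We must therefore make nearly full use of a logarithmic number of one-sided clocks. We do this with a checksum against one-sided errors, an idea from Berger's codes \cite{Berger}, and with a vernier timer whose periods form Sylvester's sequence.

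Sect.~\ref{sec:model} recalls the model, and Sect.~\ref{sec:upper} gives the upper bounds. Sect.~\ref{sec:case} constructs the two-agent system, from which Sect.~\ref{sec:lower} derives the lower bounds. Sect.~\ref{sec:concl} concludes. The lemmas are proved in the appendices.

\section{Distributed Control of TDES over Timed Channels}\label{sec:model}

\subsection{Preliminaries on TDES and Localization}

A TDES \cite{BW94} is a finite deterministic generator $\bG$ over an alphabet $\Sigma\ni\tick$, derived from an activity graph and time bounds on events. Its closed and marked behaviors are $L(\bG)$ and $L_m(\bG)$. The plants we construct use only time bounds $(l,\infty)$. An event with these bounds may occur once $l$ ticks have passed since it last became enabled or occurred, and it never has to occur.

The plant consists of agents $\bG_k$ whose alphabets share only $\tick$. Let $\SUP$ be the optimal nonblocking supervisor for a given specification, assumed nonempty. Let $\SUP_k$ be the synchronous product of $\bG_k$ with its local controllers and preemptors. Our upper bounds use two properties of the setting of \cite{Timed}:
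\begin{itemize}
\item[(A1)] the product of the $\SUP_k$ has the closed and marked behaviors of $\SUP$;
\item[(A2)] every event that $\SUP_k$ imports from another agent is defined at all states of $\SUP_k$.
\end{itemize}

For the lower bounds we recall how local controllers are made \cite[Sect.~4.2]{Loc13}. Suppose all states of the plant and of $\SUP$ are marked. A \emph{control congruence} for a prohibitible event $\alpha$ is a partition of the states of $\SUP$ with two properties. For each event, the successors of the states of one cell lie in one cell; and no cell contains both a state where $\alpha$ is eligible and a state where $\SUP$ disables $\alpha$. The induced controller is the quotient of $\SUP$, from which the events other than $\alpha$ that never change the cell are removed. Selfloops are then added wherever an imported event is undefined \cite[Sect.~III]{Timed}, which gives (A2).

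\subsection{Bounded Delay-Robustness for Several Channels}

Channel $c\in\{1,\dots,w\}$ carries an event $\sigma_c$ to one receiver and has capacity $C_c\ge1$. In the receiver's local behavior, $\sigma_c$ is replaced by a new \emph{signal event} $\sigma_c'$. Let ${\bf NSUP}$ be the product of the local behaviors after these replacements. Write $\Sigma'$ for its alphabet and $P:\Sigma'^*\to\Sigma^*$ for the projection that erases signal events.

The \emph{channeled behavior} $\SUP'=(Y,\Sigma',\eta,y_0,Y_m)$ is the reachable product of ${\bf NSUP}$ with the channels, and $m:=|Y|$. A state is a pair $(z,n)$, where $z$ is a state of ${\bf NSUP}$ and $n_c\in\{0,\dots,C_c\}$ is raised by $\sigma_c$ and lowered by $\sigma_c'$. It is marked if $z$ is marked and $n=0$. It is an \emph{overflow state} if, for some $c$, $n_c=C_c$ and $\sigma_c$ is defined at $z$ in ${\bf NSUP}$.

Each channel delivers its oldest instance first. The \emph{age} of an instance in transit is the number of ticks since it was sent. Given bounds $\bd=(d_1,\dots,d_w)$ with $1\le d_c\le\infty$, a string of $L(\SUP')$ is \emph{admissible} if no instance in channel $c$ ever has age above $d_c$. Let $\SUP'_\bd$ be the restriction of $\SUP'$ to admissible strings. We write $d$ for $\bd$ when all bounds equal $d$.

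\begin{defn}\label{def:robust}
The system is \emph{$\bd$-bounded delay-robust}, or briefly \emph{$\bd$-robust}, if no admissible string leads to an overflow state, and
\begin{align}
&PL(\SUP'_\bd)=L(\SUP),\qquad PL_m(\SUP'_\bd)=L_m(\SUP),\label{eq:equal}\\
&s\in L(\SUP'_\bd)\ \&\ (Ps)v\in L_m(\SUP)\ \Rightarrow\ (\exists t)\ Pt=v\ \&\ st\in L_m(\SUP'_\bd).\label{eq:observer}
\end{align}
\end{defn}

For one channel of capacity one this is \cite[Definition~2]{Timed}. For several such channels it is the property checked at the end of the case study in \cite{Timed}. Larger capacities appear in \cite[Remark~1]{Timed} with indefinite delay only, and Definition~\ref{def:robust} extends them to finite bounds.

An instance of the verification problem consists of $\bd$ and the transition table of $\SUP'$, in which each state carries its vector $n$ and an overflow flag.\footnote{Only in Theorem~\ref{thm:complete}(i), whose reduction runs in logarithmic space, may the table also list unreachable states.} The lower bounds remain valid if the agents, the individual local controllers and $\SUP$ are supplied too. The notation $O^*$ hides a factor polynomial in $|\Sigma'|$ and $\log m$.

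\section{Verification and the Maximal Delay Bound}\label{sec:upper}

We begin by describing when a loss of robustness becomes visible.

\begin{defn}
An admissible string $s$ is a \emph{failure} if one of the following holds:
\begin{itemize}
\item[(F1)] $Ps\notin L(\SUP)$;
\item[(F2)] $Ps\in L(\SUP)$, all channels are empty after $s$, and the states reached by $s$ in $\SUP'$ and by $Ps$ in $\SUP$ differ in their eligible events or in their marking;
\item[(F3)] $s$ leads to an overflow state.
\end{itemize}
\end{defn}

Failures can be detected within $\SUP'$ alone. For $y\in Y$, let $f(y)$ be the state reached by delivering everything in transit, in order of channel index; it exists by (A2). The \emph{prompt generator} has the states with $n=0$ and the transitions $y\mapsto f(\eta(y,\sigma))$, $\sigma\in\Sigma$. Let $K(y)$ be the pair of its closed and marked behaviors from $f(y)$. Started at $y_0$, the prompt generator is the product of the $\SUP_k$, so
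\[
K(y_0)=(L(\SUP),L_m(\SUP)).
\]
For a language $F$ write $F/s:=\{v\mid sv\in F\}$, and apply this to pairs componentwise. Call a transition $y'=\eta(y,\sigma)$ \emph{faulty} if $K(y')\ne K(y)/P\sigma$. A \emph{witness} is a string of $L(\SUP')$ that ends with a faulty transition or leads to an overflow state. These two notions do not depend on $\bd$. The following criterion is related to the quasi-congruence test of \cite[Theorem~1]{Untimed}.

\begin{lem}\label{lem:witness}
The following are equivalent: the system is $\bd$-robust; it has no failure; it has no admissible witness. If an admissible witness has $t$ ticks, then some failure has fewer than $t+m$ ticks.
\end{lem}

The next lemma explains (\ref{eq:lambda}).

\begin{lem}\label{lem:count}
Let all capacities be at most $C$, and let $(z,n)\in Y$. Then $\prod_c(n_c+1)\le m$. The instances in transit can be given ages from a set of $r$ values, consistently with their order in each channel, in at most $m^{\lambda(C,r)-1}$ ways.
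\end{lem}

\noindent\textbf{Algorithm~1}

\noindent 1. Compute $f$, and compute the classes of states with equal $K$ by minimizing the prompt generator.

\noindent 2. Label the faulty transitions. For $\sigma\in\Sigma$, the pair $K(y)/\sigma$ is $K(\eta(f(y),\sigma))$ if that state is defined, and $(\emptyset,\emptyset)$ otherwise.

\noindent 3. Search $\SUP'_d$, recording the state of $\SUP'$ and the ages. Return \emph{true} if and only if no witness is found.

\begin{pro}\label{pro:upper}
Fix $C,d\ge1$, and let all capacities be at most $C$. Algorithm~1 decides $d$-robustness in time $O^*(m^{\lambda(C,d+1)})$. A system that is not $d$-robust has a failure with at most $m^{\lambda(C,d)}+m$ ticks.
\end{pro}

\begin{IEEEproof}
Correctness is Lemma~\ref{lem:witness}. Steps 1 and 2 take time $O^*(m)$ by Hopcroft's algorithm \cite{Hopcroft}. Ages lie in $\{0,\dots,d\}$, so Step~3 visits at most $m^{\lambda(C,d+1)}$ states by Lemma~\ref{lem:count}.

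The proper prefixes of a shortest admissible witness lead to distinct states of this search. Just after a tick all ages lie in $\{1,\dots,d\}$, and there are at most $m^{\lambda(C,d)}$ such states. The witness thus has at most $m^{\lambda(C,d)}+1$ ticks, and Lemma~\ref{lem:witness} applies.
\end{IEEEproof}

Now let $d_{max}$ be the largest common bound $d$ for which the system is $d$-robust, or $0$ if there is none. If there is no witness, then $d_{max}=\infty$. Otherwise let $D$ be the minimum, over all witnesses, of the largest age reached (zero if nothing is sent). Then $d_{max}=\max(D-1,0)$. Also $D\le m$, since a shortest witness has at most $m$ transitions.

To approximate $D$ we use a slower clock. Define $D_h$ like $D$, but let ages advance only at every $h$th tick of the string. An instance of true age $a$ then has age $\lfloor a/h\rfloor$ or $\lceil a/h\rceil$, so
\begin{equation}\label{eq:coarse}
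\lfloor D/h\rfloor\le D_h\le\lceil D/h\rceil .
\end{equation}
We can test whether $D_h\le r$ as in Algorithm~1, recording in addition the number of ticks modulo $h$.

\noindent\textbf{Algorithm~2}

\noindent 1. If there is no witness, output $d^*:=\infty$ and stop.

\noindent 2. Find the first $h$ among $1,2,4,\dots$ with $D_h\le2^{b+2}$, and determine $D_h$.

\noindent 3. Output $d^*:=\max(h(D_h-1),0)$.

\begin{pro}\label{pro:approx}
Fix an integer $b\ge1$, and let all capacities be one. Algorithm~2 runs in time $O^*(m^{b+5})$, and
\begin{equation}\label{eq:approx}
(1-2^{-b})\,d_{max}\le d^*\le d_{max}.
\end{equation}
\end{pro}

\begin{IEEEproof}
The output is exact if there is no witness or $h=1$. If $h>1$, then $D_{h/2}>2^{b+2}$, so (\ref{eq:coarse}) gives $D>2^{b+1}h$. Hence $h\le m$ and $2h\le2^{-b}d_{max}$. Again by (\ref{eq:coarse}), $d^*<D<d^*+2h$, which proves (\ref{eq:approx}). There are $O(\log m)$ searches. By Lemma~\ref{lem:count}, each visits at most $h\,m^{\lambda(1,\,2^{b+2}+1)}\le m^{b+5}$ states.
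\end{IEEEproof}

\section{Case Study: A Prefetching Sensor}\label{sec:case}

We now build a system in which the network can cause a failure only by solving a scheduling problem. A sensor either takes samples on request or takes them in advance. An actuator may fire only if the samples were taken on request. With suitable delays, old samples look fresh.

\subsection{Schedules}

Fix $w$ and $C$. The \emph{commands} are the \emph{requests} $\rho_1,\dots,\rho_w$ and two \emph{idle commands} $\iota_0,\iota_1$. A \emph{schedule} is a string of commands and ticks; the ticks divide it into \emph{slots}.

A schedule acts on $w$ queues, each initially holding $C$ instances of age $0$. Request $\rho_c$ removes the oldest instance of queue $c$ and appends one of age $0$. A tick adds one to every age, and idle commands do nothing. The schedule is \emph{$\bd$-feasible} if no age in queue $c$ ever exceeds $d_c$.

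A \emph{schedule automaton} of width $B\ge2$ is a deterministic generator $\bH$ over the commands and $\tick$ such that, in every string of $L(\bH)$,
\begin{itemize}
\item[(H1)] each tick is immediately preceded by an idle command;
\item[(H2)] each slot has fewer than $B$ commands.
\end{itemize}
Write $\delta_H$ for its transition function, $h_0$ for its initial state and $|\bH|$ for its number of states.

\subsection{Plant and Local Controllers}

The plant has a sensor $\bG_1$ and an actuator $\bG_2$, with the events in Table~\ref{tab:events}. No event is forcible, and all states are marked.

\begin{table}[!t]
\caption{Events of the prefetching sensor system}\label{tab:events}
\centering
\begin{tabular}{|c|c|l|c|c|}
\hline
Event & Agent & Meaning & Time bounds & Prohibitible\\
\hline
$\mu_0,\mu_1$ & $\bG_1$ & choose mode 0 (on request) or 1 (in advance) & $(0,\infty)$ & no\\
$\rho_c,\iota_0,\iota_1$ & $\bG_1$ & commands & $(0,\infty)$ & no\\
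$\sigma_c$ & $\bG_1$ & take sample $c$ & $(0,\infty)$ & no\\
$\beta$ & $\bG_1$ & resume after a request & $(0,\infty)$ & yes\\
$\varphi$ & $\bG_1$ & finish & $(0,\infty)$ & no\\
$\alpha_c$ & $\bG_2$ & acknowledge sample $c$ & $(0,\infty)$ & yes\\
$\gamma$ & $\bG_2$ & fire & $(0,\infty)$ & yes\\
$\nu_1,\nu_2$ & $\bG_1,\bG_2$ & reset rate counter & $(1,\infty)$ & no\\
\hline
\end{tabular}
\end{table}

The sensor has a start activity and two home activities $a_0,a_1$. Its activity graph consists of the following paths, for all $c$. Paths leaving the same activity share their common prefixes, and all other activities along them are distinct.
\begin{itemize}
\item From the start: $\mu_0$ to $a_0$, and the \emph{loading path} $\mu_1\sigma_1^C\cdots\sigma_w^C$ to $a_1$.
\item Cycles at $a_0$: $\iota_0$, $\iota_1$ and $\rho_c\sigma_c\beta$.
\item Cycles at $a_1$: $\iota_0$, $\iota_1$ and $\rho_c\beta\sigma_c$.
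\item From each home activity: $\varphi$, to a terminal activity.
\item \emph{Side paths} from $a_0$ to terminal activities: $\rho_c\sigma_{c'}$ for $c'\ne c$, and $\sigma_c^k\rho_c\sigma_c^{C-k}$ for $1\le k\le C$.
\end{itemize}
The side paths ensure that localization produces the controller transitions we need. The actuator may execute the $\alpha_c$ freely, and $\gamma$ once.

Each activity graph is then multiplied by a rate counter with values $0,\dots,B$, initially $0$. It counts commands in $\bG_1$ and acknowledgements in $\bG_2$, and blocks them at value $B$. Event $\nu_k$ is enabled at every activity of $\bG_k$ and resets the counter. Since $\nu_k$ occurs at most once per slot, neither agent has a tick-free cycle, as \cite{BW94} requires.

The specification is the product of the following generators, all of whose states are marked.

(1) $\ACK_c$ has states $(k_c,e_c)\in\{0,\dots,C\}\times\{0,1\}$ and starts at $(0,0)$. Event $\sigma_c$ replaces $k_c$ by $\min(k_c+1,C)$, and $\rho_c$ sets $e_c=1$. Event $\alpha_c$ is defined only if $k_c\ge1$ and $e_c=1$, and leads to $(k_c-1,0)$.

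(2) $\RES$ has states $0,1$ and starts at $0$. Every $\alpha_c$ leads to $1$. Event $\beta$ is defined only at $1$, and leads to $0$.

(3) $\MON$ reads the commands, the $\sigma_c$, $\tick$, $\varphi$ and $\gamma$. It has two states $go$ and $dead$, and \emph{live} states $(h,c)$, where $h$ is a state of $\bH$ and $0\le c\le w$. It starts at $(h_0,0)$, and has the transitions
\begin{align*}
(h,0)&\xrightarrow{x}(\delta_H(h,x),0)\quad(x\in\{\iota_0,\iota_1,\tick\}), &
(h,0)&\xrightarrow{\rho_c}(\delta_H(h,\rho_c),c),\\
(h,0)&\xrightarrow{\varphi}go\quad(h\text{ marked}), &
(h,c)&\xrightarrow{\sigma_c}(h,0).
\end{align*}
In all other cases, including those where $\delta_H$ is undefined, an event other than $\gamma$ takes a live state to $dead$. At $go$ and $dead$ all events other than $\gamma$ are selfloops. Event $\gamma$ is defined only at $go$, as a selfloop.

These generators block only $\alpha_c$, $\beta$ and $\gamma$, respectively. Hence their reachable product with the plant is the optimal nonblocking supervisor $\SUP$, and they are control equivalent local controllers for these events. We allocate $\RES$ to $\bG_1$ and the others to $\bG_2$. Each $\sigma_c$ is sent to $\bG_2$ through its own channel of capacity $C$, and the other shared events are instantaneous. Call this system $\mathcal S(\bH)$.

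\subsection{Delay-Robustness of the System}

\begin{lem}\label{lem:system}
Let $\bH$ be a schedule automaton of width $B$.
\begin{itemize}
\item[(i)] For every $\bd$, the system $\mathcal S(\bH)$ is $\bd$-robust if and only if $L_m(\bH)$ contains no $\bd$-feasible schedule. Every failure has at least as many ticks as some such schedule.
\item[(ii)] $(C+1)^w\le m\le\poly(w,C,B)\,\big(|\bH|+(C+1)^w\big)$.
\item[(iii)] There are control congruences on $\SUP$ whose induced local controllers give the same channeled behavior $\SUP'$.
\end{itemize}
\end{lem}

In (ii), $|\bH|$ and $(C+1)^w$ are added rather than multiplied. This lets $\bH$ use almost the whole state budget $m$, and is needed to reach the exact exponent.

\section{Lower Bounds}\label{sec:lower}

\subsection{Channels as Memory}

A \emph{table machine} with parameters $(w,C,d)$ has a finite set $U$ of control states and a $w\times C$ table $p$. Each row is a nondecreasing sequence in $\{1,\dots,d\}$, and initially all entries are $d$. A control state accepts, rejects, or carries one of four instructions:
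\begin{itemize}
\item $read(c,j)$: branch on the value of $p_{c,j}$;
\item $lower(c,j,a,a')$, with $a'\le a$: replace $p_{c,j}$ by $a'$. The machine may use this instruction only when $p_{c,j}=a$ and the row stays nondecreasing;
\item $rotate(c)$: delete the first entry of row $c$ and append $d$;
\item $choose$: branch nondeterministically in two ways.
\end{itemize}
A row can be overwritten by rotating it $C$ times and then lowering its entries from left to right. So each row is a read--write register with
\[
V:=\binom{C+d-1}{C}=(C+1)^{\lambda(C,d)-1}
\]
values.

\begin{lem}\label{lem:table}
For every table machine there is a schedule automaton $\bH$ of width $wC+3$, with at most $|U|\,\poly(w,C,d)$ states, such that the following holds. The machine has an accepting run of $t$ instructions if and only if $L_m(\bH)$ contains a $d$-feasible schedule with $1+td$ ticks. Every marked schedule has $1+td$ ticks for some $t$.
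\end{lem}

The automaton stores only the sum of the entries. The entries themselves are the slots in which requests occur within a frame of $d$ slots. For example, take $w=2$, $C=1$, $d=3$ and $p=(1,3)$. The sum allows the patterns $(1,3)$, $(2,2)$ and $(3,1)$ in the next frame. The delay bound forbids either request to move to a later slot, so only $(1,3)$ remains.

\subsection{Fixed Delay Bound}

\begin{thm}\label{thm:ticks}
Fix $C,d\ge1$ and let $\lambda=\lambda(C,d)$. There are systems $\mathcal S(\bH)$ of capacity $C$, with $m$ arbitrarily large, which are not $d$-robust and in which every failure has at least $m^{\lambda}/(\log m)^{O(1)}$ ticks. Hence the exponent in the bound $m^\lambda+m$ of Proposition~\ref{pro:upper} is optimal.
\end{thm}

\begin{IEEEproof}
Take a table machine that holds a number below $(C+1)^w$ in its control and $w$ digits to base $V$ in its table. It counts through all $(C+1)^wV^w=(C+1)^{\lambda w}$ combinations, executing at least one instruction for each, and then accepts. It needs $(C+1)^w\poly(w)$ control states. By Lemmas~\ref{lem:system} and~\ref{lem:table}, the resulting system is not $d$-robust, and each failure has at least $(C+1)^{\lambda w}$ ticks. Moreover $(C+1)^w\le m\le(C+1)^w\poly(w)$, so $w\le\log_2m$ and the claim follows.
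\end{IEEEproof}

SETH \cite{IP01} asserts that for every $\kappa<1$ there is a $k$ such that satisfiability of $k$-CNF formulas in $N$ variables cannot be decided in time $O(2^{\kappa N})$.

\begin{thm}\label{thm:seth}
Assume SETH.
\begin{itemize}
\item[(i)] For fixed $C\ge1$, $d\ge2$ and $\theta>0$, no algorithm decides $d$-robustness for systems of capacity $C$ in time $O^*(m^{\lambda(C,d)-\theta})$.
\item[(ii)] For fixed $b\ge2$, no algorithm computes a number $d^*$ satisfying (\ref{eq:approx}) for systems of capacity one in time $O^*(m^b)$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
(i) Write $\lambda=\lambda(C,d)>1$. We may assume $\theta<\lambda-1$. Fix an integer $g>1/\theta$. A group of $g$ rows holds $\lfloor g\log_2V\rfloor$ bits. Keep a further $\lfloor w\log_2(C+1)\rfloor$ bits in the control. If $g$ divides $w$, the total is at least
\[
(\lambda-1/g)\,w\log_2(C+1)-1
\]
bits. Given a $k$-CNF formula in $N$ variables, take the least multiple $w$ of $g$ for which this is at least $N$. Then $(C+1)^w=O(2^{N/(\lambda-1/g)})$.

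The machine uses these bits to run through all assignments. It evaluates the formula one literal at a time, and accepts if an assignment satisfies it. Besides its share of the assignment, the control needs a program position and the contents of one group. Since the formula has $O(N^k)$ distinct clauses, $|U|\le(C+1)^w\poly(N)$.

By Lemmas~\ref{lem:system} and~\ref{lem:table} we obtain a system with $m\le2^{N/(\lambda-1/g)}\poly(N)$ and $O(N)$ events, which is $d$-robust exactly when the formula is unsatisfiable. Forward search constructs $\SUP'$ within a time bound of the same form. The supposed algorithm would therefore decide satisfiability in time $2^{\kappa N}\poly(N)$, where $\kappa=(\lambda-\theta)/(\lambda-1/g)<1$ does not depend on $k$. This contradicts SETH.

(ii) Put $d=2^b-1$. If $d_{max}\ge d$, then $d^*\ge(1-2^{-b})d>d-1$; otherwise $d^*\le d-1$. So $d^*$ decides $d$-robustness. Since $\lambda(1,d)=\log_2(2^{b+1}-2)>b$, part (i) applies.
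\end{IEEEproof}

\begin{remark}[Sequential allocation of bounds]
For $C=1$, the bound of Theorem~\ref{thm:seth}(i) also holds for computing the output of \cite[Algorithm~5]{Timed} on the events $\sigma_1,\dots,\sigma_w$, taken in any order. That procedure gives each channel in turn the largest bound compatible with the earlier choices, while the later events are still instantaneous.

To see this, add to $\bG_1$ the side paths $\sigma_c\omega\sigma_c$, where $\omega$ is a new private uncontrollable event with time bounds $(d+1,\infty)$. For fixed $d$, parts (ii) and (iii) of Lemma~\ref{lem:system} persist. A bound above $d$ on channel $c$ now permits an overflow. With bounds at most $d$ the new paths cause no failure, since the second $\sigma_c$ finds the channel empty and no request or $\varphi$ follows. While some $\sigma_c$ is instantaneous, loading sends $\MON$ to $dead$, and the argument of Appendix~\ref{app:system} excludes every other failure. So the first $w-1$ channels receive the bound $d$. The last receives $d$ if and only if $\mathcal S(\bH)$ is $d$-robust.
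\end{remark}

\subsection{Delay Bounds as Part of the Input}

If channels may have different bounds, those with small bounds can serve as a timer for those with large bounds. This gives much more memory. A \emph{counter machine} here is deterministic, has three counters that start at zero, and has the instructions ``increment $x$'' and ``if $x=0$ go to $u$, otherwise decrement $x$ and go to $u'$''.

\begin{lem}\label{lem:counter}
Let a counter machine have control set $U$, and suppose its counters stay below $2^r$, where $r\ge2$. In time polynomial in $|U|$ and $r$ one can construct bounds $\bd$ in binary for $w=O(\log r)$ queues with $C=1$, and a schedule automaton $\bH$ of width $w+2$, such that $L_m(\bH)$ contains a $\bd$-feasible schedule if and only if the machine accepts.
\end{lem}

\begin{thm}\label{thm:complete}
Let $N$ denote the input length. Deciding bounded delay-robustness is
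\begin{itemize}
\item[(i)] $\mathrm{NSPACE}(\log^2N)$-complete under logarithmic-space reductions, for unit-capacity channels with a common bound;
\item[(ii)] PSPACE-complete, for unit-capacity channels with individual bounds in binary;
\item[(iii)] PSPACE-complete, for one channel whose capacity and bound are part of the input.
\end{itemize}
In (i) and (iii) the bound may be written in unary or in binary.
\end{thm}

\begin{IEEEproof}
For membership, guess an admissible witness one transition at a time. To certify that its last transition is faulty, guess a distinguishing string of the prompt generator; this takes logarithmic space. Fewer than $m$ instances are ever in transit, so polynomial space suffices in all cases. In case (i), at most $\log_2m$ channels are occupied at once by Lemma~\ref{lem:count}. A common bound $d\ge N$ can be replaced by $\infty$, because $D\le m\le N$ whenever a witness exists. So the ages take $O(\log^2N)$ bits. Both classes are closed under complement \cite{Imm88,Sze88}.

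For hardness in (i), take a nondeterministic Turing machine that accepts the complement of a given language in space $O(\log^2r)$ on words of length $r$. Set $C=1$, $d=2^{\lceil\log_2r\rceil}$ and $w=O(\log r)$. A table machine keeps $\log_2d$ bits of the work tape in each row. Its control keeps the machine state, the head positions and one row, and has the input word built in. Thus $|U|$ and $m$ are polynomial in $r$, and the system is $d$-robust exactly when the word is in the language. The states of $\bH$ and $\SUP'$ described in Appendices~\ref{app:system} and~\ref{app:table} are tuples of $O(\log r)$ bits. These tuples and their transitions can be listed in logarithmic space.

For (ii), a polynomial-space Turing machine on a given word is simulated by a counter machine of polynomial size, whose counters have polynomially many bits. Two counters hold the halves of the tape and the third is used for arithmetic \cite{Minsky}. Apply Lemmas~\ref{lem:counter} and~\ref{lem:system} to a machine for the complement language. Since $w$ is logarithmic, $m$ is polynomial.

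For (iii), take $w=1$ and $d=2C$, and represent bits $b_1,\dots,b_C$ by the row $p_j=2j-b_j$. The machine initializes the row by lowering its entries from left to right. To remove $b_1$ and append a bit $b$, it reads $p_1$ and rotates. It then reads each of the first $C-1$ entries in turn and lowers it by $2$, and finally lowers the last entry from $d$ to $d-b$. This implements a circular tape of $C$ bits, with a factor $\poly(C)$ in the number of control states. It simulates any polynomial-space machine with $C$ and $m$ polynomial.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

We have measured the cost of bounded delay-robustness against the size $m$ of the channeled system with indefinite delays. For fixed capacity $C$ and common bound $d$, the worst-case time to the earliest failure has exponent exactly $\lambda(C,d)$. For $d\ge2$ and under SETH, the best exponent for verification lies between $\lambda(C,d)$ and $\lambda(C,d+1)$. We have not closed this last gap, which for unit capacity is $\log_2(1+1/d)$. When the bounds are part of the input, the problem is complete for nondeterministic log-squared space or for polynomial space in the three cases of Theorem~\ref{thm:complete}.

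The hard systems rely on a controller that is sensitive to the order in which different channels deliver. It would be useful to find conditions on a localization that limit this sensitivity and permit faster verification.

\appendices

\section{Proof of Lemma~\ref{lem:witness}}

Delivering all instances in transit preserves admissibility. So does executing a string of the prompt generator afterwards, with every instance delivered at once. We call such a continuation \emph{prompt}.

(1) \emph{A robust system has no failure.} Definition~\ref{def:robust} excludes (F1) and (F3) directly. Let $s$ be admissible and leave all channels empty. Then no signal event is eligible after $s$, and $s\sigma$ is admissible for every eligible $\sigma$. By (\ref{eq:equal}), each such $\sigma$ is eligible after $Ps$, and $Ps$ is marked if $s$ is.

Conversely, if $Ps$ is marked, apply (\ref{eq:observer}) with $v=\epsilon$. The resulting $t$ cannot begin with a signal event, so $t=\epsilon$ and $s$ is marked. If $\sigma$ is eligible after $Ps$, then $(Ps)\sigma v'$ is marked for some $v'$, since $\SUP$ is nonblocking. The string $t$ given by (\ref{eq:observer}) for $v=\sigma v'$ must begin with $\sigma$. This excludes (F2).

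(2) \emph{An admissible witness yields a failure.} If the witness leads to an overflow state, it is a failure. Otherwise let $s$ be its prefix ending with the first faulty transition, and put $y=\eta(y_0,s)$. The earlier transitions are not faulty, so $K(y)\ne K(y_0)/Ps$. If $Ps\notin L(\SUP)$, then (F1) holds.

Otherwise $Ps$ leads in the prompt generator to a state $y^*$ with $K(y^*)=K(y_0)/Ps\ne K(y)$. Partition the states of the prompt generator by eligible events and marking, and refine repeatedly by successors. This stabilizes in fewer than $m$ rounds, at the partition by $K$. Hence some string $v$ of length less than $m$ is executable from both $f(y)$ and $y^*$, and leads to states that differ in eligible events or marking. The prompt continuation of $s$ by $v$ satisfies (F2), and adds fewer than $m$ ticks.

(3) \emph{A system without an admissible witness is robust.} No admissible string leads to an overflow state. By induction, $K(\eta(y_0,s))=K(y_0)/Ps$ for every admissible $s$. The first component of the left side contains $\epsilon$, so $Ps\in L(\SUP)$. If $s$ is marked, the second component contains $\epsilon$, so $Ps\in L_m(\SUP)$.

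If $(Ps)v\in L(\SUP)$, the same identity shows that $s$ has a prompt continuation by $v$, which is marked if $(Ps)v$ is. This proves (\ref{eq:observer}), and with $s=\epsilon$ it proves the remaining inclusions in (\ref{eq:equal}). \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:count}}

By (A2), deliveries lead from $(z,n)$ to a state with any prescribed vector $n'\le n$. These states are distinct, so $\prod_c(n_c+1)\le m$.

The ages of $k$ instances in one channel can be chosen in
\[
\binom{k+r-1}{k}=\prod_{i=1}^{r-1}(1+k/i)
\]
ways. The function $g_i(u)=\ln(1-1/i+e^u/i)$ is convex and vanishes at $0$, so $g_i(u)/u$ is nondecreasing for $u>0$. Take $u=\ln(k+1)$ and sum over $i$. It follows that $\log_{k+1}\binom{k+r-1}{k}$ is nondecreasing in $k\ge1$. Hence $\binom{k+r-1}{k}\le(k+1)^{\lambda(C,r)-1}$ for $0\le k\le C$. Multiplying over the channels gives the claim. \hfill$\blacksquare$

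\section{Proof of Lemma~\ref{lem:system}}\label{app:system}

Let $s\in L(\SUP')$, and write $\#x$ for the number of occurrences of $x$ in $s$. In $\SUP'$ the controllers $\ACK_c$ and $\MON$ read $\sigma_c'$ in place of $\sigma_c$.

(1) \emph{Invariants.} Requests, acknowledgements and $\beta$ occur in successive triples $\rho_c\alpha_c\beta$, the last of which may be incomplete. Indeed, between triples all flags $e_c$ and the state of $\RES$ are $0$, so a request comes next. After $\rho_c$ only $e_c$ is set, and the sensor makes no further request before $\beta$. So $\alpha_c$ comes next; it clears the flag and enables $\beta$.

Put $u_c:=\#\sigma_c-\#\alpha_c$. It follows that $u_c=0$ at $a_0$ and $u_c=C$ at $a_1$. In general, $u$ is determined by the sensor's activity and the state of $\RES$.

Whenever the sensor can execute $\sigma_c$, we have $u_c<C$. In a cycle at $a_1$ this holds because $\alpha_c$ precedes $\beta$. Every other path containing $\sigma_c$ starts with $u_c=0$ and contains at most $C$ copies of it. Thus $u_c\le C$ always. By induction on $s$, the counter of $\ACK_c$ never loses an increment, and
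\begin{equation}\label{eq:inv}
k_c+n_c=u_c .
\end{equation}
In particular, there is no overflow state.

(2) \emph{Only $\MON$ can cause a failure.} The strings $s$ and $Ps$ lead $\bG_1$, $\bG_2$ and $\RES$ to the same states. By induction, $Ps$ is executable in $\ACK_c$ and leads it to $(k_c+n_c,e_c)$. So only $\MON$ can reject $Ps$. When $n=0$, both states in (F2) are marked, and only the eligibility of $\gamma$ can differ.

The state $go$ is entered only by $\varphi$, which occurs at most once, and $go$ is never left. Hence a failure must contain $\varphi$, and at that event $\MON$ must enter $go$ on exactly one of $s$ and $Ps$.

(3) \emph{Mode 0.} Suppose $s$ contains $\mu_0$ and $\varphi$. Then no side path is taken. By (\ref{eq:inv}), each $\sigma_c'$ lies between the $\sigma_c$ and the $\alpha_c$ of one cycle, and the other channels are empty meanwhile. So the only event that $\MON$ can read between $\sigma_c$ and $\sigma_c'$ is $\tick$.

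If such a tick occurs, $\MON$ reaches $dead$ on $s$ by its definition, and on $Ps$ by (H1). Otherwise it reads the same sequence on both strings, up to primes. In neither case is $s$ a failure.

(4) \emph{Mode 1.} Suppose $s$ contains $\mu_1$ and $\varphi$. On $Ps$ a sample precedes all commands, so $\MON$ reaches $dead$. On $s$, it enters $go$ exactly when the sequence it reads before $\varphi$ is some $v\in L_m(\bH)$ with $\sigma_c'$ inserted immediately after each $\rho_c$.

In that case (H1) implies that the sensor is at $a_1$ at every tick before $\varphi$. So loading ends before the first tick. Also, each $\rho_c$ lies in the same slot as the $\sigma_c'$ following it and the $\sigma_c$ of its cycle. The ages in the channels therefore evolve as in the queues under $v$. If $s$ is admissible, then $v$ is $\bd$-feasible, and $v$ has no more ticks than $s$.

Conversely, let $v\in L_m(\bH)$ be $\bd$-feasible. Replace each $\rho_c$ by $\rho_c\sigma_c'\alpha_c\beta\sigma_c$ and each $\tick$ by $\tick\,\nu_1\nu_2$. Put the loading path in front and $\varphi\gamma$ at the end. By (H2) the rate counters allow this string. It is admissible and satisfies (F1). With Lemma~\ref{lem:witness}, this proves (i).

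(5) \emph{Number of states.} Loading can fill all channels, so $m\ge(C+1)^w$ by Lemma~\ref{lem:count}. The states of $\bG_1$, $\bG_2$ and $\RES$, together with the flags $e_c$, take $\poly(w,C,B)$ values, since at most one flag is set. They determine $u$. By (\ref{eq:inv}), it remains to specify the state of $\MON$ and one of the vectors $k$ and $n$.

If $\MON$ is at a live state $(h,j)$, then $\#\sigma_c'=\#\rho_c$ for $c\ne j$, and $\#\sigma_j'=\#\rho_j-1$ if $j\ne0$. Hence
\begin{equation}\label{eq:live}
k_c=e_c\quad(c\ne j),\qquad (k_j,e_j)=(0,1)\quad\text{if }j\ne0.
\end{equation}
The live states thus contribute at most $(w+1)|\bH|$ possibilities. The states $go$ and $dead$ contribute at most $2(C+1)^w$. This proves (ii).

(6) \emph{Localization.} Take one of the controllers and partition the states of $\SUP$ by its component. The successors of a cell under an event lie in one cell. Since no other controller blocks its prohibitible event, that event is either never disabled or never eligible within a cell. So the partition is a control congruence.

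The induced controller consists of the transitions used by $L(\SUP)$, with selfloops added for undefined imported events. It enables no event that the original controller blocks. By induction on strings, it is enough to show the following: every controller transition used in $\SUP'$ is used in $\SUP$, or is a selfloop of an imported event.

For $\RES$ this follows from the cycles at $a_0$. For $\ACK_c$, the cycle $\rho_c\sigma_c\beta$ and the side paths $\sigma_c^k\rho_c\sigma_c^{C-k}$, interleaved with $\alpha_c$, use all transitions other than selfloops.

Suppose $\MON$ reaches $(h,0)$ in $\SUP'$, and let $v\in L(\bH)$ be the commands and ticks it has read. Execute $v$ without delay in mode 0, resetting the rate counters after each tick. This brings $\MON$ to $(h,0)$ and the sensor to $a_0$. By (H2), any command, any $\sigma_c$, $\varphi$ or $\tick$ can occur next. If $\varphi$ leads to $go$, then $\gamma$ can follow.

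A state $(h,c)$ with $c\ne0$ is entered by $\rho_c$ from a state of the previous kind, so it is reached in $\SUP$ in the same way. There $\tick$ and every $\sigma_{c'}$ can occur next. No other event is read at $(h,c)$ in $\SUP'$: by (\ref{eq:live}) the request is not yet acknowledged, so the sensor cannot issue a command or $\varphi$. Finally, the remaining transitions at $go$ and $dead$ are selfloops of imported events or of $\tick$, and $\tick$ is always eligible in $\SUP$. This proves (iii). \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:table}}\label{app:table}

(1) \emph{The automaton.} A marked schedule begins with $\iota_0\,\tick$ and continues with one \emph{frame} per instruction. A frame has slots $1,\dots,d$, each consisting of some requests, one idle command and a tick. It contains exactly $wC$ \emph{regular} requests. A frame for $rotate(c)$ has one further request $\rho_c$, in slot $d$ and after the regular ones.

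Between frames, $\bH$ stores the control state and a number $S$, initially $wCd$. Let $(c,j)$ be the position named by the current instruction, with $j=1$ for $rotate$ and $c=j=1$ for $choose$. The automaton checks that exactly $C$ regular requests are $\rho_c$, and records the slot $q$ of the $j$th of them. It also computes the sum $S'$ of the slot numbers of all regular requests. It then proceeds as follows.
\begin{itemize}
\item For $read$, it requires $S'=S$ and branches on $q$.
\item For $lower(c,j,a,a')$, it requires $q=a'$ and $S'=S-a+a'$, and stores $S'$.
\item For $rotate$, it requires $S'=S$ and stores $S-q+d$.
\item For $choose$, it requires $S'=S$ and branches on the last idle command.
\end{itemize}
A transition that violates the format or a check is undefined. A state between frames is marked if its control state accepts. Apart from the control state, $\bH$ stores a constant number of integers of size $O(wCd)$. Conditions (H1) and (H2) hold with $B=wC+3$.

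(2) \emph{Simulation.} We claim that along a $d$-feasible schedule the frames follow a run of the machine, and that between frames
\begin{equation}\label{eq:ages}
S=\sum_{c,j}p_{c,j},\qquad\text{the $j$th oldest instance in queue $c$ has age } d+1-p_{c,j}.
\end{equation}
This holds after the first tick. Suppose it holds at the start of a frame. All ages are then at least $1$ and the frame has $d$ ticks, so each queue must receive at least $C$ requests. The named queue receives exactly $C$ regular requests, and all requests to other queues are regular. Since the total is $wC$, each queue receives exactly $C$ regular requests.

Let $q_{c,j}$ be the slot of the $j$th regular $\rho_c$. The instance it removes has age $d-p_{c,j}+q_{c,j}$. Instances appended during the frame have age at most $d$ at its end. So the frame is feasible if and only if
\[
q_{c,j}\le p_{c,j}\quad\text{for all }c,j.
\]
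For $read$, $rotate$ and $choose$, the check $S'=S$ now forces $q_{c,j}=p_{c,j}$ everywhere. For $lower$, the named entry accounts for the whole decrease of the sum, so the other entries are unchanged.

An instance appended in slot $q$ has age $d+1-q$ at the end of the frame. The further request of $rotate(c)$ removes the instance appended in slot $q_{c,1}$ and appends one in slot $d$. Thus (\ref{eq:ages}) holds for the table produced by the instruction, and the branch taken is correct.

Conversely, given an accepting run, place the regular requests of each frame in the slots $q_{c,j}$ just described, and select the idle commands to follow its choices. This schedule is marked and $d$-feasible. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:counter}}

Put $N_0=1$ and $N_\ell=N_{\ell-1}(N_{\ell-1}+1)$. Let $L$ be least with $N_L\ge2^r+2$, and in this appendix write $N:=N_L$. Since $N_\ell\ge2^{2^{\ell-1}}$ for $\ell\ge1$, we have $L=O(\log r)$. By minimality of $L$, the number $N$ has $O(r)$ bits.

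We use \emph{timer queues} $\ell=1,\dots,L$ with bounds $N_{\ell-1}+1$, that is $2,3,7,43,\dots$. For each counter $x$ we use two \emph{counter queues} $x^+$ and $x^-$ with bound $N-1$. So $w=L+6$.

Number the slots $0,1,2,\dots$. Each consists of distinct requests followed by $\iota_0\,\tick$, and slot $0$ has no request. Regard the initial instances as requested in slot $0$. In a feasible schedule, successive requests of queue $c$ are at most $d_c$ slots apart. Conversely, if in an infinite sequence of slots every request of each queue $c$ is followed by another within $d_c$ slots, then all prefixes are feasible.

(1) \emph{The timer.} Every slot is a \emph{$0$-pulse}, and slot $0$ is an $\ell$-pulse for all $\ell$. For $\ell\ge1$, the automaton maintains the number of $(\ell-1)$-pulses minus the number of requests $\rho_\ell$, both counted after the last $\ell$-pulse. It requires this difference to be $0$ or $1$ at the end of each slot. A slot $t>0$ is an \emph{$\ell$-pulse} if it is an $(\ell-1)$-pulse, contains $\rho_\ell$, and ends with difference $1$; the difference is then reset.

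In a feasible schedule, successive $\ell$-pulses $t_0<t_1$ are at least $N_\ell$ apart. Indeed, suppose the slots in $(t_0,t_1]$ contain $k$ requests $\rho_\ell$. Then $k+1$ of them are $(\ell-1)$-pulses. By induction on $\ell$ and by feasibility,
\[
(k+1)N_{\ell-1}\le t_1-t_0\le k(N_{\ell-1}+1).
\]
So $k\ge N_{\ell-1}$ and $t_1-t_0\ge N_\ell$.

Equality is attained by requesting $\rho_\ell$ at the positive multiples of $N_{\ell-1}+1$. For $0<t\le N_\ell$ the difference is then $\lfloor t/N_{\ell-1}\rfloor-\lfloor t/(N_{\ell-1}+1)\rfloor\in\{0,1\}$. By induction, the $\ell$-pulses are exactly the multiples of $N_\ell$.

(2) \emph{The counters.} Let $0=T_0<T_1<\cdots$ be the $L$-pulses. Frame $i$ consists of the slots in $(T_{i-1},T_i]$. In frame $1$, the automaton requires each $x^-$ to be requested in every slot, and each $x^+$ in slot $2$ only.

Each later frame executes one instruction, which changes each counter $x$ by some $\Delta_x\in\{-1,0,1\}$. The requests of $x^+$ must occupy exactly one block of $2+\Delta_x$ consecutive slots of the frame. Those of $x^-$ must occupy one block of $2-\Delta_x$ slots. For a test of $x$, the block lengths determine the branch, and there is one more requirement:
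\begin{itemize}
\item for the zero branch, the block of $x^-$ ends in the last slot of the frame;
\item for the decrement branch, the block of $x^+$ does not begin in the first slot.
\end{itemize}
The end of a frame is marked if the control state accepts. The automaton needs the control state and a constant number of bits per queue, so it has $|U|\,2^{O(w)}$ states.

(3) \emph{A marked feasible schedule gives an accepting run.} For a counter queue $c$, let $t$ be the slot of its last request up to $T_i$, and put $v_c(i):=N-T_i+t$. Then $v_{x^-}(1)=N$ and $v_{x^+}(1)\le2$. If the block of $c$ in frame $i+1$ begins in slot $a$, feasibility gives
\begin{equation}\label{eq:block}
a\le T_i+v_c(i)-1.
\end{equation}
If the block has length $2+\Delta$, then $T_{i+1}\ge T_i+N$ yields $v_c(i+1)\le v_c(i)+\Delta$. Writing $x$ for the sum of the changes $\Delta_x$ so far, we obtain
\begin{equation}\label{eq:values}
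v_{x^-}\le N-x,\qquad v_{x^+}\le2+x.
\end{equation}
A zero branch has $v_{x^-}=N$, so $x\le0$. A decrement has $a\ge T_i+2$ for $x^+$, so (\ref{eq:block}) and (\ref{eq:values}) give $x\ge1$ beforehand. Hence the counters stay nonnegative and every branch is correct.

(4) \emph{An accepting run gives a marked feasible schedule.} Use the timer with $T_i=iN$, and start every block with equality in (\ref{eq:block}). Then (\ref{eq:values}) holds with equality. Since $0\le x\le N-2$, all values $v_c$ lie in $[2,N]$. So each block fits in its frame, and the requirements for both branches are met. After acceptance the pattern can be continued indefinitely with all $\Delta_x=0$. The schedule is therefore $\bd$-feasible. \hfill$\blacksquare$

\end{document}
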